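# A Short Proof of the Asymptotic Optimality of Finite Models and Quantized Policies for Teams with Continuous Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Yüksel, and Linder showed that a stochastic team problem can be solved to any accuracy through a finite model built by quantization. Their hypotheses include continuity of the cost, integrability conditions over compact action sets, and the possibility of switching any one agent to a constant action without making the cost infinite. We give a short proof under these three hypotheses alone. Lusin's theorem is applied once per agent, to a measure weighted by the cost, and the resulting policy is sampled at one point of each quantization cell. No extension theorem or weak convergence argument is needed, so the action spaces need not be convex and the observation spaces need not be locally compact. We then recover the results for dynamic teams whose static reduction meets the same hypotheses, including Witsenhausen's counterexample and the Gaussian relay channel.

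## I. Introduction

The theory of teams, begun by Marschak [1] and Radner [2], concerns agents who share a cost but act on different information. Witsenhausen [3] showed that linear policies can be suboptimal even for two agents with quadratic cost and Gaussian noise. He later showed that a change of measure turns many dynamic teams into static ones [4].

Since optimal policies are rarely explicit, it is natural to quantize the observations and actions and solve the resulting finite problem. Saldi, Yüksel, and Linder [5] justified this procedure. Their main theorem [5, Theorem 7] allows noncompact observation spaces and unbounded costs. Under the hypotheses recalled in Section III, it says that an optimal policy of a sufficiently fine model, with actions in a suitable compact set, is ε-optimal for the original team. Our aim is to give a simpler proof of this theorem.

The proof in [5] has four stages.

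1. The actions are truncated to compact sets, which are enlarged to compact convex sets.
2. The policies are made continuous by Lusin's theorem and the Dugundji extension theorem.
3. The continuous policies are quantized. The error is estimated on $2^N$ regions, where $N$ is the number of agents, through an iterated limit.
4. The finite and original models are compared by weak convergence of weighted measures, using a theorem of Serfozo [6] and tightness.

A further argument then quantizes the actions.

These results are also presented in the monograph [7]. The later survey [8, Section 6] again passes through continuous policies with compact convex range. The same pairing of Lusin's theorem with an extension theorem is used for controlled diffusions in [9]. We know of no published proof of the general theorem that avoids this route. For Witsenhausen's counterexample alone, special methods give much sharper quantitative information; see [10] and its references.

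Our observation is that a globally continuous policy is never needed. It is enough for a policy to be continuous on a compact set and constant outside it. Such policies are nearly optimal by one application of Lusin's theorem per agent. They can be quantized directly: evaluate the policy at one point of each cell, and take that point in the compact set whenever possible.

The use of Lusin's theorem in this problem is due to [5]. So is the idea of switching the agents to constant actions one at a time [5, Lemma 2]. What we add is the merging of these two steps through a cost-weighted measure, and the sampling rule that makes extension unnecessary.

**Contributions of the paper.** (i) We replace the first three stages above, together with the quantization of actions, by two short lemmas. The fourth stage becomes a direct application of Vitali's convergence theorem. (ii) We keep the continuity, integrability, and constant-action hypotheses of [5]. We drop the linear and convex structure of the action spaces, the local compactness of the observation spaces, and the boundedness of the cost on compact sets. As in [5], no rate of convergence is obtained.

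Section II describes the model and the two standard facts that we use. Section III proves the main theorem. Section IV treats dynamic teams, Section V treats the two Gaussian problems, and Section VI concludes.

## II. Static Teams and Their Finite Models

All spaces are nonempty Borel subsets of complete separable metric spaces, and every metric is written $d$.

A static team has a random state $x\in\mathsf X$ and random observations $\mathbf y=(y^1,\dots,y^N)\in\mathsf Y=\prod_i\mathsf Y^i$ with a fixed joint law. It has an action space $\mathsf U=\prod_i\mathsf U^i$ and a Borel cost $c:\mathsf X\times\mathsf Y\times\mathsf U\to[0,\infty)$. A *policy* $\gamma=(\gamma^1,\dots,\gamma^N)$ consists of Borel maps $\gamma^i:\mathsf Y^i\to\mathsf U^i$. Tuples of maps act coordinatewise. We put
$$
J(\gamma)=E\,c(x,\mathbf y,\gamma(\mathbf y)),\qquad J^*=\inf_\gamma J(\gamma).
$$
We write $(\gamma^{-i},a)$ for the policy obtained by replacing $\gamma^i$ with the constant $a\in\mathsf U^i$.

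A *box* is a product $G=\prod_iG^i$ of nonempty compact sets $G^i\subset\mathsf U^i$. The sets $G^i$ may be finite.

A *quantizer sequence* $Q_n=(Q_n^1,\dots,Q_n^N)$ consists of Borel maps $Q_n^i:\mathsf Y^i\to\mathsf Y^i$ with finite ranges $\mathsf Z_n^i$ such that
$$
\lim_{n\to\infty}\ \sup_{y\in K}d\bigl(Q_n^i(y),y\bigr)=0\quad\text{for every compact }K\subset\mathsf Y^i. \tag{1}
$$
The *cell* of a level $z\in\mathsf Z_n^i$ is its preimage under $Q_n^i$.

For a box $A$, let $\Pi_n(A)$ be the set of tuples $\pi$ of maps $\pi^i:\mathsf Z_n^i\to A^i$. The $n$th *finite model* with actions in $A$ has cost and value
$$
J_n(\pi)=E\,c\bigl(x,Q_n(\mathbf y),\pi(Q_n(\mathbf y))\bigr),\qquad J_n^*(A)=\inf_{\pi\in\Pi_n(A)}J_n(\pi).
$$
A policy $\pi$ of the finite model is applied to the original team as $\pi\circ Q_n$.

### A. Auxiliary Results

Besides the elementary convergence theorems for integrals, we use two standard facts. We recall the well-known proof of the first, since we need it for Borel spaces and with a compact set.

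**Theorem 1 (Lusin).** *Let $\nu$ be a finite Borel measure on $\mathsf E_1$, let $g:\mathsf E_1\to\mathsf E_2$ be Borel, and let $\delta>0$. There is a nonempty compact $K\subset\mathsf E_1$ such that $\nu(\mathsf E_1\setminus K)<\delta$ and $g|_K$ is continuous.*

*Proof.* For a finite Borel measure on a complete separable metric space, the mass of a Borel set is the supremum of the masses of its compact subsets [11, Theorem 17.11]. The image of $\nu$ under $y\mapsto(y,g(y))$ is carried by the graph of $g$, which is Borel. Hence some nonempty compact subset $C$ of the graph misses less than $\delta$ of the mass. Let $K$ be its projection to $\mathsf E_1$. The projection $C\to K$ is a continuous bijection of compact metric spaces, so its inverse $y\mapsto(y,g(y))$ is continuous. ∎

Random variables $\xi_n\ge0$ are *uniformly integrable* if $\sup_nE[\xi_n1_{\{\xi_n>R\}}]\to0$ as $R\to\infty$.

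**Theorem 2 (Vitali [12, Theorem 10.3.6]).** *If $\xi_n\ge0$ are uniformly integrable and $\xi_n\to0$ almost surely, then $E\xi_n\to0$.*

## III. Finite Approximation of Static Teams

### A. Near Optimality of the Finite Models

For a box $G$, let $w_G(x,\mathbf y)=\sup_{\mathbf u\in G}c(x,\mathbf y,\mathbf u)$.

**Assumption 1.**

- (a) For each $x$, the function $c(x,\cdot,\cdot)$ is continuous.
- (b) $E\,w_G(x,\mathbf y)<\infty$ for every box $G$.
- (c) If $J(\gamma)<\infty$, then for each $i$ there is $a\in\mathsf U^i$ with $J(\gamma^{-i},a)<\infty$.

**Assumption 2.** For every box $G$, the variables $w_G(x,Q_n(\mathbf y))$, $n\ge1$, are uniformly integrable.

By (a), every supremum over a box in this section can be taken over a countable dense subset, and so is measurable. By (b), constant policies have finite cost, so $J^*<\infty$.

The first lemma gives a nearly optimal policy of a simple form.

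**Lemma 1.** *Under Assumption 1, for every $\varepsilon>0$ there is a policy $\gamma$ with $J(\gamma)<J^*+\varepsilon$ such that each $\gamma^i$ has a continuous restriction to some nonempty compact set $K^i$ and is constant outside $K^i$.*

*Proof.* Start from any $\gamma$ with $J(\gamma)<J^*+\varepsilon$, and modify it for $i=1,\dots,N$ in turn. Given the current $\gamma$, choose $a$ by Assumption 1(c). Then
$$
\nu(B)=E\bigl[c\bigl(x,\mathbf y,(\gamma^{-i},a)(\mathbf y)\bigr)\,1_{\{y^i\in B\}}\bigr]
$$
is a finite measure on $\mathsf Y^i$. Theorem 1 gives a nonempty compact $K^i$ such that $\gamma^i|_{K^i}$ is continuous and
$$
\nu(\mathsf Y^i\setminus K^i)<J^*+\varepsilon-J(\gamma).
$$
Redefine $\gamma^i$ to equal $a$ outside $K^i$. Since $c\ge0$, the cost rises by at most $\nu(\mathsf Y^i\setminus K^i)$, so it stays below $J^*+\varepsilon$. The later steps do not change $\gamma^i$. ∎

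The second lemma quantizes both the observation and the action of such a policy. It concerns a single agent, so we omit the index $i$.

**Lemma 2.** *Let $\gamma:\mathsf Y\to\mathsf U$ have a continuous restriction to a nonempty compact set $K$ and be constant outside $K$. Let $Q_n$ be a quantizer sequence, and let $A_n\subset\mathsf U$ be nonempty compact sets with $d(u,A_n)\to0$ for every $u\in\gamma(\mathsf Y)$. Then there are maps $\pi_n:\mathsf Z_n\to A_n$ such that $\pi_n(Q_n(y))\to\gamma(y)$ for every $y$.*

*Proof.* For each level $z$, pick a point $s_n(z)$ in its cell, taking it in $K$ whenever the cell meets $K$. Let $\pi_n(z)$ be a point of $A_n$ nearest to $\gamma(s_n(z))$.

Fix $y$ and put $y_n=s_n(Q_n(y))$. Since $Q_n(y_n)=Q_n(y)$, whenever $y_n\in K$ we have
$$
d(y_n,y)\le\sup_{y'\in K}d(y',Q_n(y'))+d(Q_n(y),y). \tag{2}
$$
The right side tends to zero by (1).

If $y\in K$, then $y_n\in K$ for every $n$. Thus $y_n\to y$ within $K$, and $\gamma(y_n)\to\gamma(y)$. If $y\notin K$, then $d(y,K)>0$, so (2) forces $y_n\notin K$ for large $n$, and then $\gamma(y_n)=\gamma(y)$. In both cases
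$$
d\bigl(\pi_n(Q_n(y)),\gamma(y)\bigr)\le d(\gamma(y),A_n)+2\,d(\gamma(y_n),\gamma(y))\to0.\qquad∎
$$

The third lemma compares the two models, uniformly over policies with values in a box.

**Lemma 3.** *Under Assumptions 1 and 2, for every box $G$,*
$$
e_n:=\sup_{\pi\in\Pi_n(G)}|J_n(\pi)-J(\pi\circ Q_n)|\to0 .
$$

*Proof.* We have $e_n\le E\Delta_n$, where
$$
\Delta_n=\sup_{\mathbf u\in G}\bigl|c(x,Q_n(\mathbf y),\mathbf u)-c(x,\mathbf y,\mathbf u)\bigr|.
$$
For each $(x,\mathbf y)$ we have $Q_n(\mathbf y)\to\mathbf y$, so $\Delta_n\to0$ by Assumption 1(a) and the compactness of $G$. Also $\Delta_n\le w_G(x,Q_n(\mathbf y))+w_G(x,\mathbf y)$, so the $\Delta_n$ are uniformly integrable. Theorem 2 gives $E\Delta_n\to0$. ∎

We can now prove the main theorem.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\varepsilon>0$. There is a box $G_\varepsilon$ with the following property. Let $Q_n$ be a quantizer sequence, and let $A_n$ be boxes, all contained in one box, such that $d(u,A_n^i)\to0$ for all $i$ and all $u\in G_\varepsilon^i$. Then, for all sufficiently large $n$:*

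*(i) Some $\pi\in\Pi_n(A_n)$ satisfies $J(\pi\circ Q_n)<J^*+\varepsilon$.*

*(ii) If Assumption 2 also holds, then $|J_n^*(A_n)-J^*|<\varepsilon$, and every $\pi\in\Pi_n(A_n)$ satisfies*
$$
J(\pi\circ Q_n)-J^*<J_n(\pi)-J_n^*(A_n)+\varepsilon. \tag{3}
$$

By (3), every optimal policy of the finite model is $\varepsilon$-optimal for the original team, and every $\delta$-optimal one is $(\varepsilon+\delta)$-optimal. An optimal one exists, because $\Pi_n(A_n)$ is compact and $J_n$ is lower semicontinuous by Fatou's lemma.

*Proof.* Take $\gamma$ from Lemma 1. Each $\gamma^i$ has compact range, so $G_\varepsilon=\prod_i\gamma^i(\mathsf Y^i)$ is a box. Let $G$ be a box containing all the $A_n$.

Lemma 2 gives $\pi_n\in\Pi_n(A_n)$ with $\pi_n\circ Q_n\to\gamma$ pointwise. By continuity of $c$ in $\mathbf u$ and dominated convergence with the bound $w_G$,
$$
J(\pi_n\circ Q_n)\to J(\gamma)<J^*+\varepsilon .
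$$
This proves (i).

Under Assumption 2, Lemma 3 shows that for large $n$ we have $e_n<\varepsilon$ and
$$
J^*-e_n\le J_n^*(A_n)\le J(\pi_n\circ Q_n)+e_n<J^*+\varepsilon-e_n .
$$
This gives $|J_n^*(A_n)-J^*|<\varepsilon$. It also gives $e_n<J^*+\varepsilon-J_n^*(A_n)$. Together with $J(\pi\circ Q_n)\le J_n(\pi)+e_n$, this yields (3). ∎

### B. Recovery of the Earlier Results and Discretization of the Actions

Assumption 1 is contained in parts (a), (d), and (e) of [5, Assumption 2].

The quantizer $Q_{l,n}^i$ of [5] sends each point of a compact set $\mathsf K_l^i$ to a nearest point of a finite $1/n$-net of that set. It sends the complement to one fixed point. The interiors of the sets $\mathsf K_l^i$ increase to $\mathsf Y^i$, so each compact set lies in $\mathsf K_l^i$ for large $l$. Hence $Q_n:=Q_{l_n,n}$ satisfies (1) whenever $l_n\to\infty$.

The measure $\mathbb P_{l,n}$ of [5] is the law of $(x,Q_{l,n}(\mathbf y))$. Therefore the finite model of [5] is the one defined above, and [5, Assumption 3] implies our Assumption 2.

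With $A_n=G_\varepsilon$, parts (i) and (ii) of Theorem 3 now give Theorems 6 and 7 of [5], respectively. Any larger box $G$ serves equally well. If instead $A_n^i$ is any finite $1/n$-net of $G^i$, we obtain the same conclusions with finitely many observations and finitely many actions, which is the purpose of [5, Section VII].

*Remark 1.* The box $G_\varepsilon$ can be chosen finite. Indeed, part (i) gives a finite-valued policy of cost below $J^*+\varepsilon$. Starting the proof of Lemma 1 from this policy adds at most one action per agent.

Part (i) uses only continuity in $\mathbf u$, and for finite $G$, Lemma 3 uses only continuity in $\mathbf y$. Taking $A_n=G_\varepsilon$ finite therefore proves [5, Theorem 7] even if its continuity hypothesis is read separately in $\mathbf y$ and $\mathbf u$.

*Remark 2.* The restriction of the actions to a box, which also appears in [5, Theorem 7], cannot be omitted from (ii), even for bounded costs and compact observation spaces.

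Take one agent, with $y$ uniform on $[0,1]$ and $\mathsf U=[0,\infty)$. Given a quantizer sequence, list all its levels as $z_1,z_2,\dots$. Put
$$
c(y,0)=\tfrac14,\qquad c(y,k)=\min\{1,2^{k+2}|y-z_k|\}\quad(k=1,2,\dots),
$$
and interpolate linearly in $u$ between integers. This cost is bounded and continuous, $J^*\le\frac14$, and every finite model with unrestricted actions has value $0$.

Let $t(u)=\max\{1-u,0\}$. Then $c(y,u)\ge\frac14t(u)$ everywhere. Moreover, $c(y,u)=1-\frac34t(u)$ for all $y$ outside a set of measure at most $\sum_{k\ge1}2^{-k-1}=\frac12$. Hence
$$
J(\pi\circ Q_n)\ge\tfrac12-3J_n(\pi)
$$
for every $n$ and $\pi$, so nearly optimal policies of the finite models stay far from optimal.

Thus the preliminary bounded-cost result [5, Theorem 5], which the arXiv version states with unrestricted actions, needs an additional restriction. Theorem 3 gives it as stated when $\mathsf U$ is compact, and with actions in a box otherwise.

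## IV. Finite Approximation of Dynamic Teams

In a sequential dynamic team the agents act in the order $1,\dots,N$, and observations may depend on earlier actions. Suppose that, given the past, $y^i$ has law
$$
f_i(x,u^1,\dots,u^{i-1},y^i)\,\mu^i(dy^i),
$$
where $f_i$ is a nonnegative Borel function and $\mu^i$ is a fixed probability measure. Multiplying the densities gives Witsenhausen's static reduction [4]:
$$
J(\gamma)=\tilde E\,\tilde c(x,\mathbf y,\gamma(\mathbf y)),\qquad \tilde c=c\prod_{i=1}^Nf_i .
$$
Under $\tilde E$, the variables $x,y^1,\dots,y^N$ are independent, $x$ keeps its law, and $y^i$ has law $\mu^i$.

The finite models of the dynamic team are defined to be those of this static team. Put $\tilde w_G=\sup_{\mathbf u\in G}\tilde c$. The next result is the approximation statement of [5, Theorem 8].

**Theorem 4.** *Suppose that $c$ and all the $f_i$ are continuous in $(\mathbf y,\mathbf u)$ for each $x$, and that Assumption 1(c) holds. Let $Q_n$ be a quantizer sequence such that, for every box $G$, the variables $\tilde w_G(x,Q_n(\mathbf y))$ are uniformly integrable under $\tilde E$. Then both conclusions of Theorem 3 hold for the dynamic team with these quantizers.*

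*Proof.* The reduction leaves $J$ unchanged and $\tilde c(x,\cdot,\cdot)$ is continuous, so only Assumption 1(b) remains to be checked. As a supremum of continuous functions, $\tilde w_G(x,\cdot)$ is lower semicontinuous. By Fatou's lemma and uniform integrability,
$$
\tilde E\,\tilde w_G(x,\mathbf y)\le\liminf_n\tilde E\,\tilde w_G(x,Q_n(\mathbf y))<\infty.\qquad∎
$$

## V. Approximation of Witsenhausen's Counterexample and the Gaussian Relay Channel

We treat the two problems together, with the unit variances used in [5]. All variables are real, and
$$
y^i=u^{i-1}+v^{i-1}\quad(1\le i\le N),\qquad u^0:=x,
$$
where $v^0,\dots,v^{N-1}$ are independent standard Gaussian variables, independent of $x$.

- In *Witsenhausen's counterexample*, $N=2$, $x=0$, and $c=\lambda(u^1-y^1)^2+(u^2-u^1)^2$ with $\lambda>0$.
- In the *Gaussian relay channel*, $x$ is standard Gaussian and $c=(u^N-x)^2+\sum_{i<N}\lambda_i(u^i)^2$ with $\lambda_i\ge0$.

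Both have a static reduction with $\mu^i$ standard Gaussian and
$$
f_i=\exp\bigl(u^{i-1}y^i-\tfrac12(u^{i-1})^2\bigr).
$$

Let $Q_n^i$ divide $[-l_n,l_n)$ into equal intervals, send each interval to its midpoint, and send the rest of $\mathbb R$ to $0$. We assume that $l_n\to\infty$ and that the interval length tends to zero, so that (1) holds. The following theorem contains Theorems 9, 10, and 12 of [5].

**Theorem 5.** *Consider either problem with these quantizers. For every $\varepsilon>0$ there is $m_0(\varepsilon)$ such that, for each $m\ge m_0(\varepsilon)$, both conclusions of Theorem 3 hold for all large $n$ with either of the following choices:*

- *$A_n^i=[-m,m]$;*
- *$A_n^i$ is the set of midpoints of a uniform partition of $[-m,m]$ whose mesh tends to zero as $n\to\infty$.*

*In particular, there is a sequence of models with finite observation and action sets, given by successively refined uniform quantizers, whose values converge to $J^*$.*

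*Proof.* We check the hypotheses of Theorem 4. Continuity is clear.

For Assumption 1(c) we condition on an agent's action, as in [5, Propositions 3 and 4], and work in the original dynamic model. Let
$$
h=x^2+(y^1)^2,\qquad s=\sum_{j=1}^N\kappa_j(u^j)^2,
$$
where $\kappa=(1,1)$ in the first problem and $\kappa=(\lambda_1,\dots,\lambda_{N-1},1)$ in the second. The inequality $(p+q)^2\le2p^2+2q^2$ gives $c\le C(s+h)$ and $s\le C(c+h)$ for a constant $C$. Since $Eh$ is finite and does not depend on the policy, a policy has finite cost exactly when $Es<\infty$.

Fix such a policy and an agent $i$. Let $\varphi(a)$ be the expectation of $\sum_{j\ge i}\kappa_j(u^j)^2$ when Agent $i$ switches to the constant $a$. The actions $u^i,\dots,u^N$ are functions of $u^i$ and of the noises $v^i,\dots,v^{N-1}$, which are independent of $u^i$. By Tonelli's theorem, $E\varphi(u^i)\le Es<\infty$ under the given policy. Hence $\varphi(a)<\infty$ for some $a$. The switch leaves the earlier actions unchanged, so Assumption 1(c) holds.

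For uniform integrability, choose $b$ such that $|Q_n^i(y)|\le|y|+b$ for all $i$, $n$, and $y$. Let $G\subset[-M,M]^N$ be a box. Using $|xy|\le\frac34x^2+\frac13y^2$ to bound $f_1$, we get
$$
\tilde w_G(x,Q_n(\mathbf y))\le C'(1+h)\exp\Bigl(\frac{x^2}{4}+b|x|+\frac{(y^1)^2}{3}+M\sum_{i\ge2}|y^i|\Bigr),
$$
with $C'$ independent of $n$. The right side does not depend on $n$. It is integrable under $\tilde E$ because $\frac14$ and $\frac13$ are less than $\frac12$.

Thus Theorem 4 applies, and it suffices to choose $m_0(\varepsilon)>0$ with $G_\varepsilon\subset[-m_0(\varepsilon),m_0(\varepsilon)]^N$.

For the last assertion, take $l_n=n$ and use intervals of length $2^{-n}$ for both observations and actions. Choose increasing integers $m_j\ge m_0(1/j)$. Then choose increasing $n_j$ such that the model with parameters $(m_j,n_j)$ has value within $1/j$ of $J^*$. The resulting partitions are nested. ∎

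## VI. Conclusion

Under Assumptions 1 and 2, the asymptotic optimality of finite team models follows from three facts. Some nearly optimal policy is continuous on a compact set and constant outside it. Sampling this policy once per cell recovers it pointwise. Finally, the finite and original costs are uniformly close over policies with values in a box. None of these facts uses convexity or local compactness, and together they give the main approximation theorem of [5] and its two Gaussian applications.

## References

[1] J. Marschak, "Elements for a theory of teams," *Management Science*, vol. 1, pp. 127–137, 1955.

[2] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, pp. 857–881, 1962.

[3] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

[4] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Systems*, vol. 1, pp. 3–11, 1988.

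[5] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," arXiv:1511.04657; *IEEE Trans. Automat. Control*, vol. 62, 2017. Statement numbers refer to the arXiv version.

[6] R. Serfozo, "Convergence of Lebesgue integrals with varying measures," *Sankhyā Ser. A*, vol. 44, pp. 380–402, 1982.

[7] N. Saldi, T. Linder, and S. Yüksel, *Finite Approximations in Discrete-Time Stochastic Control: Quantized Models and Asymptotic Optimality*. Birkhäuser, 2018.

[8] N. Saldi and S. Yüksel, "Geometry of information structures, strategic measures and associated stochastic control topologies," *Probability Surveys*, vol. 19, pp. 450–532, 2022. The section number refers to arXiv:2010.07377.

[9] S. Pradhan and S. Yüksel, "Continuity of cost in Borkar control topology and implications on discrete space and time approximations for controlled diffusions under several criteria," arXiv:2209.14982.

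[10] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample," arXiv:2612.29310.

[11] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[12] R. M. Dudley, *Real Analysis and Probability*. Cambridge University Press, 2002.
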